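\documentclass[11pt, letterpaper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\Qs}{\mathbb{Q}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\widetilde{\mathcal{Z}}}
\newcommand{\KL}[2]{D_{KL}(#1 \,\Vert\, #2)}

\begin{document}
\begin{frontmatter}
\title{On the optimality of component-wise relative entropy rules in data-driven mixed-integer programming: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

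\begin{abstract}
We revisit linear mixed-integer programs whose cost components are observed through samples of different sizes. Ketkov and Shilov showed that worst-case expectations over component-wise relative entropy balls give the asymptotically least conservative \textit{prediction} and \textit{prescription rules} whenever the empirical marginals agree up to an affine change of support. We give a short self-contained proof of this result. The perturbation argument of the original proof is replaced by an exact identity at a smaller radius and the continuity of one concave function. A single argument covers all four versions of the theorem, and it requires neither bounded decisions nor positive empirical probabilities. It also yields a finite sample bound. Finally, an example shows that the rules are not optimal at all empirical marginals, which answers a question of Ketkov and Shilov.
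\end{abstract}
\end{frontmatter}

\section{Introduction} \label{sec: intro}
The subject of this paper is the stochastic program
\begin{equation} \label{eq: program}
\min_{\x \in X} f(\x, \Qs), \qquad f(\x, \Qs) := \E_{\Qs}\{\mathbf{c}^\top \x\},
\end{equation}
with a mixed-integer set $X \subseteq \mathbb{R}^n_+$ and an unknown distribution $\Qs$ of the cost vector $\mathbf{c}$. Each component of $\mathbf{c}$ comes with its own sample. From these data one must predict the expected loss of a decision and prescribe a decision. The probability of underestimating the loss has to decay exponentially at a given rate $r > 0$. Subject to this requirement, smaller predictions are better.

\subsection{Related literature}
This criterion is due to Van Parys~et~al.~\cite{VanParys2021}. For complete data they prove that the best continuous rule is the worst-case expectation over a relative entropy ball around the joint empirical distribution. Sutter~et~al.~\cite{Sutter2024} and Sala\v{c}~et~al.~\cite{Salac2025} treat more general data-generating processes. Bennouna and Van Parys~\cite{Bennouna2021} let the rules depend on the sample size, and Liu~et~al.~\cite{Liu2023} weaken continuity to upper semicontinuity.

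Ketkov and Shilov~\cite{Ketkov2021} consider samples of different sizes and place a separate ball around each empirical marginal. Their competing rules are arbitrary functions, so results that assume regularity do not apply directly. Their main result, \cite[Theorem~2]{Ketkov2021}, says that no feasible prediction rule asymptotically improves on theirs at marginals with affinely related supports and a common rational probability vector. Theorems~3--5 of \cite{Ketkov2021} carry this over to supports of different cardinalities and to prescription rules. We know of no other proof of these results.

\subsection{Our approach and contribution}
We address two questions, of which the first is our main concern:
\begin{itemize}
\item[\textbf{Q1}.] Is there a simpler proof of the optimality theorem of \cite{Ketkov2021}?
\item[\textbf{Q2}.] What remains of the theorem at a fixed sample size, or at other empirical marginals?
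\end{itemize}

The proof in \cite{Ketkov2021} is by contradiction. It starts from a gap between two rules, orders the radii of the balls, perturbs a worst-case distribution into the interior of the largest ball, and checks that the loss moves by less than the gap. The perturbed distribution depends on the sample size through the radius. This requires additional care, because the guarantee to be contradicted concerns a fixed distribution.

We answer \textbf{Q1} by removing this construction. Give all balls the same fixed radius $s < r$. Then one distribution is the exact worst case for every component and every decision. Under it the given empirical marginals are too likely for a feasible rule to fail on them. Hence, every feasible rule is eventually at least as large as the rule of radius $s$, and we let $s$ tend to $r$. Table~\ref{tab: comparison} compares the two proofs.

\begin{table}[ht]
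\centering \footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.4cm}|p{6.8cm}|p{5.1cm}}
\hline
Step & Proof in \cite{Ketkov2021} & Present proof \\ \hline
Radii & ordered beyond a threshold $T_0$; the worst cases of $n$ different balls are compared & one radius $s$ for all balls \\
Nominal distribution & a perturbed worst case, varying with the sample size & a fixed worst case \\
Its expected loss & estimated using $\varepsilon$, $\varepsilon'$, $\lambda$ and a bound on $X$ & an identity; then concavity in $s$ \\
Probability estimate & quoted, for joint distributions on $d^n$ points & proved, on $d$ points \\
Theorems 2--5 of \cite{Ketkov2021} & one proof and three adaptations & one proof \\ \hline
\end{tabular}
\caption{\footnotesize Comparison of the two proofs for supports of cardinality $d$.}
\label{tab: comparison}
\end{table}

Several ingredients are not ours. From \cite{Ketkov2021} we keep the idea of making the components perfectly dependent and examining a single value of the empirical marginals. Proposition~\ref{prop: types} is the classical estimate of the method of types \cite[Section~11.1]{Cover2006}, reproved for completeness. The principle that a confidence bound cannot fail on an outcome more likely than its error level goes back at least to Buehler~\cite{Buehler1957}; see also \cite{LearnedMiller2025}. A comparison with a slightly smaller radius is used for heavy-tailed data by Van Parys and Zwart~\cite{VanParys2025}.

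Section~\ref{sec: problem} states the model. Sections~\ref{subsec: guarantees} and \ref{subsec: optimality} contain the whole proof. Section~\ref{subsec: limits} answers \textbf{Q2}, and Section~\ref{sec: conclusion} concludes.

\medskip
\noindent\textbf{Notation.} We write $\A = \{1, \ldots, n\}$ and identify a distribution on $k$ points with a vector of the probability simplex $\Delta_k$. The relative entropy is $\KL{\q}{\p} = \sum_i q_i \ln (q_i/p_i)$, where a term is $0$ if $q_i = 0$ and is $+\infty$ if $q_i > 0 = p_i$. Like $-\ln$, it is convex and lower semicontinuous in $\p$.

\section{Problem formulation} \label{sec: problem}
\subsection{Modeling assumptions and terminology}
We work under the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] For each $a \in \A$ the cost $c_a$ takes values in a known set $\mathcal{S}_a$ with elements $z_{a,1} > \ldots > z_{a,d_a} > 0$. The nominal distribution $\Qs$ may be any distribution on $\mathcal{S}_1 \times \ldots \times \mathcal{S}_n$.
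\item[\textbf{A2.}] The set $X \subseteq \mathbb{R}^n_+$ is nonempty and closed.
\item[\textbf{A3.}] For each $a \in \A$ the data contain $T_a$ independent observations from the marginal $\Qs_a$. If $T_1 = \ldots = T_n = T$, then the data are $T$ independent copies of $\mathbf{c}$.
\end{itemize}
Assumption \textbf{A2} includes the linear mixed-integer sets of \cite{Ketkov2021}. Closedness only ensures that linear functions with positive coefficients attain their minima. The second part of \textbf{A3} is the sampling model used in Step~2 of the proof of \cite[Theorem~2]{Ketkov2021}.

Let $T_{min} = \min_a T_a$, and let $\hQ = (\widehat{\mathbb{Q}}_1, \ldots, \widehat{\mathbb{Q}}_n)$ be the vector of empirical marginals. A \textit{prediction rule} is any real function $\hat f(\x, \Q)$ of a decision $\x \in X$ and a vector of marginals $\Q = (\mathbb{Q}_1, \ldots, \mathbb{Q}_n)$. An associated \textit{prescription rule} selects $\hat x(\Q) \in \argmin_{\x \in X} \hat f(\x, \Q)$. Both may depend on $T_1, \ldots, T_n$, which we suppress in the notation.

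\subsection{Prediction and prescription problems}
Fix $r > 0$. The \textit{prediction problem} asks for a smallest rule $\hat f$ such that
\begin{equation} \label{P} \tag{$\mathcal{P}$}
\limsup_{T_{min} \to \infty} \frac{1}{T_{min}} \ln \Pr\big\{ f(\x, \Qs) > \hat f(\x, \hQ) \big\} \leq -r \quad \forall \x \in X, \ \forall \Qs.
\end{equation}
The \textit{prescription problem} asks for a pair $(\hat f, \hat x)$ with smallest values $\hat f(\hat x(\Q), \Q)$ such that
\begin{equation} \label{PP} \tag{$\mathcal{P}'$}
\limsup_{T_{min} \to \infty} \frac{1}{T_{min}} \ln \Pr\big\{ f(\hat x(\hQ), \Qs) > \hat f(\hat x(\hQ), \hQ) \big\} \leq -r \quad \forall \Qs.
\end{equation}
The events in braces are called \textit{disappointment}, and rules satisfying these constraints are \textit{feasible}.

For a vector $\Q$ with rational probabilities, let $\K = \K(\Q)$ be the set of positive multiples of their least common denominator. We write $T \in \K$ to indicate that $T_1 = \ldots = T_n = T$ and that $T$ lies in $\K$.

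\begin{definition}[\textbf{Optimality with respect to a set}] \label{def: optimality}
Let $\Z$ be a set of rational vectors of marginals. A feasible rule $\hat f$ is \textit{S-optimal w.r.t.}~$\Z$ for (\ref{P}) if every feasible rule $\hat f'$ satisfies
\begin{equation} \label{eq: optimality}
\liminf_{T \to \infty, \ T \in \K} \hat f'(\x, \Q) \ \geq \ \limsup_{T_{min} \to \infty} \hat f(\x, \Q) \quad \forall \x \in X, \ \forall \Q \in \Z.
\end{equation}
For pairs feasible in (\ref{PP}) the definition is the same, with $\hat x'(\Q)$ in place of $\x$ on the left and $\hat x(\Q)$ in place of $\x$ on the right.
\end{definition}

For rules that do not depend on the sample sizes, (\ref{eq: optimality}) is the inequality $\hat f' \geq \hat f$ on $X \times \Z$ of \cite[Definition~4]{Ketkov2021}. The rule proposed in \cite{Ketkov2021} does depend on the sample sizes. Its optimality is described there as asymptotic, and the proof excludes a fixed positive gap along $T \in \K$. Inequality (\ref{eq: optimality}) makes this meaning explicit. It excludes such a gap even along a subsequence of $\K$ and, if $\hat f'$ is a fixed function, along any sequence of sample sizes with $T_{min} \to \infty$. Without a limit the statement would be false; see Example~\ref{ex: finite}.

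\section{Solution techniques} \label{sec: solution}
For a radius $s \geq 0$ define the worst-case expected cost
\begin{equation} \label{eq: worst case}
m_a(s, \mathbb{Q}_a) := \max \Big\{ \sum_{i=1}^{d_a} p_i z_{a,i} : \ \p \in \Delta_{d_a}, \ \KL{\mathbb{Q}_a}{\p} \leq s \Big\}.
\end{equation}
The maximum is taken over a nonempty compact set and is nondecreasing in $s$. It is also concave in $s$, since a convex combination of maximizers for two radii is feasible for the same combination of the radii.

Fix weights $\delta_a > 0$ with $\sum_a \delta_a = 1$. The rule of \cite{Ketkov2021} is
\begin{equation} \label{eq: rule}
\hat f_{DR}(\x, \Q) := \sum_{a \in \A} m_a(r_a, \mathbb{Q}_a)\, x_a, \qquad r_a := \frac{r T_{min}}{T_a} + \frac{d_a \ln (T_a + 1) - \ln \delta_a}{T_a}.
\end{equation}
We compare it with the rules of a single radius,
\[
\hat f_s(\x, \Q) := \sum_{a \in \A} m_a(s, \mathbb{Q}_a)\, x_a.
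\]
Put $R := \max_a r_a$. The first term of $r_a$ has maximum $r$ over $a \in \A$, and the second tends to zero. Therefore,
\begin{equation} \label{eq: radius}
\hat f_{DR} \leq \hat f_R \qquad \mbox{and} \qquad R \to r \ \mbox{ as } \ T_{min} \to \infty.
\end{equation}

\subsection{Asymptotic and finite sample guarantees} \label{subsec: guarantees}
Both feasibility and optimality rest on the following estimate.

\begin{proposition} \label{prop: types}
Let $\widehat{\q}$ be the empirical distribution of $T$ independent draws from $\p \in \Delta_k$. If $\q \in \Delta_k$ and $T\q$ is an integer vector, then
\[
(eT)^{-k} e^{-T \KL{\q}{\p}} \leq \Pr\{\widehat{\q} = \q\} \leq e^{-T \KL{\q}{\p}}.
\]
\end{proposition}
\begin{proof}
Let $h(j) = j!\,(e/j)^j$ and $h(0) = 1$. The multinomial formula reads
\[
\Pr\{\widehat{\q} = \q\} = T! \prod_{i=1}^k \frac{p_i^{Tq_i}}{(Tq_i)!} = C e^{-T \KL{\q}{\p}}, \qquad C = \frac{h(T)}{\prod_i h(Tq_i)}.
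\]
The case $\p = \q$ shows that $C \leq 1$. For $j \geq 1$ we have $0 \leq \ln j! - \int_1^j \ln t \, dt \leq \ln j$, that is, $e \leq h(j) \leq ej$. Hence, $C \geq (eT)^{-k}$.
\end{proof}

Feasibility follows from the union bound, as in \cite[Theorem~1]{Ketkov2021}.

\begin{theorem} \label{thm: feasibility}
The rules $\hat f_{DR}$ and $\hat f_r$ are feasible in (\ref{P}). With any associated prescription rules they are feasible in (\ref{PP}).
\end{theorem}
\begin{proof}
If $\KL{\widehat{\mathbb{Q}}_a}{\Qs_a} \leq r_a$ for all $a \in \A$, then $f(\x, \Qs) \leq \hat f_{DR}(\x, \hQ)$ for all $\x \in X$ simultaneously. Since $\widehat{\mathbb{Q}}_a$ takes at most $(T_a + 1)^{d_a}$ values, Proposition~\ref{prop: types} bounds the probability of either kind of disappointment by
\[
\sum_{a \in \A} (T_a + 1)^{d_a} e^{-T_a r_a} = e^{-r T_{min}}.
\]
For $\hat f_r$ the same argument gives the bound $\sum_a (T_a + 1)^{d_a} e^{-r T_a}$. Its terms eventually decrease in $T_a$, so it is at most $e^{-rT_{min} + o(T_{min})}$.
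\end{proof}

\subsection{Optimality of the prediction and prescription rules} \label{subsec: optimality}
Let $d := \min_a d_a$. We use the weaker of the two support assumptions of \cite{Ketkov2021}, under its original label.
\begin{itemize}
\item[\textbf{A1$''$.}] For each $a \in \A$ there are $w_a \geq 0$ and $v_a \in \mathbb{R}$ with $z_{a,i} = w_a z_{1,i} + v_a$ for all $i \leq d$.
\end{itemize}
Their stronger assumption, \textbf{A1$'$}, is the case $d_1 = \ldots = d_n$. Thus, the next result contains Theorems~2--5 of \cite{Ketkov2021}, which also require $\delta_a = 1/n$, a bounded set $X$ and $q_i > 0$.

\begin{theorem} \label{thm: main}
Let Assumption \textbf{A1$''$} hold, and let
\[
\Z := \big\{ \Q : \mbox{ there is a rational } \q \in \Delta_d \mbox{ with } \mathbb{Q}_a = (q_1, \ldots, q_d, 0, \ldots, 0) \mbox{ for all } a \in \A \big\}.
\]
Then $\hat f_{DR}$ and $\hat f_r$ are S-optimal w.r.t.~$\Z$ for (\ref{P}). With any associated prescription rules they are S-optimal w.r.t.~$\Z$ for (\ref{PP}).
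\end{theorem}
\begin{proof}
Feasibility is Theorem~\ref{thm: feasibility}. Prediction at a decision $\x$ is prescription over the set $\{\x\}$, so it suffices to treat (\ref{PP}). Fix a feasible pair $(\hat f', \hat x')$, a point $\Q \in \Z$ with its vector $\q$, and a radius $s \in (0, r)$.

Let $\p \in \Delta_d$ maximize $\sum_{i \leq d} p_i z_{1,i}$ subject to $\KL{\q}{\p} \leq s$. Padded with zeros, $\p$ solves (\ref{eq: worst case}) for every $a \in \A$. Indeed, moving the mass of the indices $i > d$ to the index $1$ neither lowers the objective nor raises the relative entropy, and on $\Delta_d$ the objective equals $w_a \sum_i p_i z_{1,i} + v_a$. Draw an index $I$ from $\p$, and let $\Qs$ be the distribution of $(z_{1,I}, \ldots, z_{n,I})$. Then
\[
f(\x, \Qs) = \hat f_s(\x, \Q) \quad \forall \x \in X.
\]

For $T \in \K$ the data are generated by $T$ independent copies of $I$. By Proposition~\ref{prop: types},
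\begin{equation} \label{eq: likely}
\Pr\{\hQ = \Q\} \geq (eT)^{-d} e^{-sT}.
\end{equation}
Since $s < r$, this exceeds the probability of disappointment for all large $T \in \K$. Thus, some outcome has $\hQ = \Q$ and no disappointment, which means that
\begin{equation} \label{eq: key}
\hat f'(\hat x'(\Q), \Q) \ \geq \ \hat f_s(\hat x'(\Q), \Q) \ \geq \ V(s) := \min_{\x \in X} \hat f_s(\x, \Q).
\end{equation}

The function $V$ is finite and is a minimum of concave functions. Hence, it is concave, and so continuous at $r$. Letting $s \uparrow r$ and using (\ref{eq: radius}), we obtain
\[
\liminf_{T \to \infty, \ T \in \K} \hat f'(\hat x'(\Q), \Q) \ \geq \ V(r) = \lim_{T_{min} \to \infty} V(R) \ \geq \ \limsup_{T_{min} \to \infty} \ \min_{\x \in X} \hat f_{DR}(\x, \Q).
\]
The first inequality is the claim for $\hat f_r$, and the whole chain is the claim for $\hat f_{DR}$.
\end{proof}

The rule $\hat f_r$ does not depend on the sample sizes. Among such rules it is therefore optimal on $X \times \Z$ in the literal sense of \cite[Definition~4]{Ketkov2021}, with no limits involved.

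\subsection{Finite samples and strong optimality} \label{subsec: limits}
We turn to \textbf{Q2}. Nothing in this section is needed for Theorem~\ref{thm: main}. First, the limits in Definition~\ref{def: optimality} cannot be dropped for $\hat f_{DR}$.

\begin{example}[\textbf{Fixed sample size}] \label{ex: finite}
Let $n = 2$, $X = \{(1,1)\}$ and $\mathcal{S}_1 = \mathcal{S}_2 = \{2, 1\}$. For the uniform marginal $\mathbb{U}$ the constraint in (\ref{eq: worst case}) is $4p_1(1 - p_1) \geq e^{-2s}$. Hence,
\begin{equation} \label{eq: uniform}
m_a(s, \mathbb{U}) = \tfrac32 + \tfrac12 \sqrt{1 - e^{-2s}},
\end{equation}
which is strictly increasing in $s$. Whenever $T_1 = T_2$, both radii $r_a$ exceed $r$. The feasible rule $\hat f_r$ is then strictly smaller than $\hat f_{DR}$ at $(\mathbb{U}, \mathbb{U}) \in \Z$. \hfill$\square$
\end{example}

However, the relative improvement allowed by the finite sample guarantee of $\hat f_{DR}$ is only $O(\ln T / T)$.

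\begin{proposition} \label{prop: finite}
Let Assumption \textbf{A1$''$} hold, let $\Q \in \Z$ and $\x \in X$, and fix $T \in \K$ with $s_T := r - d \ln(eT)/T > 0$. If $\Pr\{f(\x, \Qs) > \hat f'(\x, \hQ)\} \leq e^{-rT}$ for every $\Qs$, then
\[
\hat f'(\x, \Q) \geq \frac{s_T}{R}\, \hat f_{DR}(\x, \Q).
\]
\end{proposition}
\begin{proof}
For $0 < s < s_T$ the right-hand side of (\ref{eq: likely}) exceeds $e^{-rT}$. As in (\ref{eq: key}), it follows that $\hat f'(\x, \Q) \geq \hat f_s(\x, \Q)$. Since $\hat f_s$ is nonnegative and concave in $s \in [0, R]$,
\begin{equation} \label{eq: ratio}
\hat f_s \geq (s/R)\, \hat f_R \geq (s/R)\, \hat f_{DR}.
\end{equation}
It remains to let $s \uparrow s_T$.
\end{proof}

Inequality (\ref{eq: ratio}) also covers a variant of Theorem~\ref{thm: main}. As printed, \cite[Definition~5]{Ketkov2021} evaluates both rules at the competitor's decision $\hat x'(\Q)$. By (\ref{eq: key}) and (\ref{eq: ratio}), for each $\theta < 1$ we have $\hat f'(\hat x'(\Q), \Q) \geq \theta \hat f_{DR}(\hat x'(\Q), \Q)$ for all large $T \in \K$.

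Ketkov and Shilov ask whether their rule is \textit{strongly optimal}, that is, optimal at all vectors of marginals. The answer is negative, even under \textbf{A1$'$} and at a rational vector.

\begin{example}[\textbf{No strong optimality}] \label{ex: strong}
Take the instance of Example~\ref{ex: finite} with $e^{-r} = 3/5$. Let the data be obtained from independent copies of $\mathbf{c}$ by deleting any nonrandom set of entries. Let $\Q$ consist of the point mass at the value $1$ and the uniform marginal $\mathbb{U}$. By (\ref{eq: worst case}) and (\ref{eq: uniform}),
\[
\hat f_r(\x, \Q) = (2 - 3/5) + 19/10 = 3.3,
\]
and $\hat f_{DR}(\x, \Q) > 3.3$ whenever $T_1 = T_2$. Define $\hat f'$ to be $3.25$ at $\Q$ and to equal $\hat f_r$ elsewhere. We show that $\hat f'$ is feasible.

Put $\alpha = \Pr\{c_1 = 1\}$ and $\beta = \Pr\{c_2 = 1\}$, so that $f(\x, \Qs) = 4 - \alpha - \beta$. Disappointment at $\Q$ requires $\alpha + \beta < 3/4$. By Theorem~\ref{thm: feasibility}, it suffices to prove in this case that
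\begin{equation} \label{eq: example}
\Pr\{\hQ = \Q\} \leq (3/5)^{T_{min}}.
\end{equation}
Let $U$ be the indicator of $c_1 = 1$. Let $W = 3$ if $c_2 = 1$, and $W = 1/3$ otherwise. Then
\[
\E U = \alpha, \qquad \E W = (1 + 8\beta)/3, \qquad \E\{UW\} \leq (\alpha + 8\beta)/3.
\]
If $\hQ = \Q$, then the observed values of $U$ have product $1$, and so do the observed values of $W$. When $\alpha \leq 3/5$ or $\beta \leq 1/10$, Markov's inequality for the first or the second product, respectively, gives (\ref{eq: example}).

Otherwise $\alpha < 13/20$ and $\beta < 3/20$. Then $\E U$ and $\E W$ are below $11/15 < \sqrt{3/5}$, and $\E\{UW\} < (3/4 + 21/20)/3 = 3/5$. The copies of $\mathbf{c}$ are independent, so the product of all observed values of $U$ and $W$ has expectation at most $(3/5)^{(T_1 + T_2)/2}$. Markov's inequality gives (\ref{eq: example}) again.

Thus, neither $\hat f_{DR}$ nor $\hat f_r$ is S-optimal w.r.t.~$\{\Q\}$. Since $X$ is a singleton, this applies to both (\ref{P}) and (\ref{PP}). \hfill$\square$
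\end{example}

\section{Conclusion} \label{sec: conclusion}
The optimality theorems of Ketkov and Shilov follow from three elementary facts. Affinely related marginals share a worst-case distribution, the probability of an empirical distribution is given by the multinomial formula, and a worst-case value is concave in the radius. The same facts give a finite sample bound. Example~\ref{ex: strong} shows that some restriction on the empirical marginals is necessary. We have not determined the least conservative prediction at general marginals, and leave this for future work.

\begin{thebibliography}{10}
\bibitem{VanParys2021} B.~P.~G. Van Parys, P.~Mohajerin Esfahani, and D.~Kuhn, ``From data to decisions: Distributionally robust optimization is optimal,'' \textit{Management Science}, vol.~67, no.~6, pp.~3387--3402, 2021.

\bibitem{Sutter2024} T.~Sutter, B.~P.~G. Van Parys, and D.~Kuhn, ``A Pareto dominance principle for data-driven optimization,'' arXiv:2010.06606, 2020.

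\bibitem{Salac2025} R.~Sala\v{c}, M.~Kupper, and T.~Sutter, ``Asymptotic optimality in data-driven decision making,'' arXiv:2507.15215, 2025.

\bibitem{Bennouna2021} A.~Bennouna and B.~P.~G. Van Parys, ``Learning and decision-making with data: Optimal formulations and phase transitions,'' arXiv:2109.06911, 2021.

\bibitem{Liu2023} Z.~Liu, B.~P.~G. Van Parys, and H.~Lam, ``Smoothed $f$-divergence distributionally robust optimization,'' arXiv:2306.14041, 2023.

\bibitem{Ketkov2021} S.~S. Ketkov and A.~S. Shilov, ``On a class of data-driven mixed-integer programming problems under uncertainty: a distributionally robust approach,'' arXiv:2105.14139, 2021.

\bibitem{Cover2006} T.~M. Cover and J.~A. Thomas, \textit{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Buehler1957} R.~J. Buehler, ``Confidence intervals for the product of two binomial parameters,'' \textit{Journal of the American Statistical Association}, vol.~52, pp.~482--493, 1957.

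\bibitem{LearnedMiller2025} E.~Learned-Miller and G.~Bissias, ``On the admissibility of bounds on the mean of discrete, scalar probability distributions from an iid sample,'' arXiv:2502.17223, 2025.

\bibitem{VanParys2025} B.~P.~G. Van Parys and B.~Zwart, ``Robust mean estimation for optimization: The impact of heavy tails,'' arXiv:2503.21421, 2025.
\end{thebibliography}
\end{document}
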